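\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bg}{\bar\gamma}
\newcommand{\hg}{\hat\gamma}

\title{Self-Normalized Exponential Generalization Bounds for\\ $L_2$-Stable Algorithms in the Full-Batch Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

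\begin{document}
\maketitle

\begin{abstract}
\noindent The generalization error of a uniformly stable algorithm has exponential tails, whereas distribution dependent $L_2$-stability gives only Chebyshev tails. \citet{yl22} recovered exponential tails by training on a $1/\log(1/\delta)$ fraction of the data, and asked what is possible for the model trained on all $N$ points. We show that this model obeys an exponential bound in which the stability constant is replaced by an observable statistic $\hg$. The statistic is computed from $\mathcal{O}(\log^2N)$ retrainings and $m$ auxiliary points. For every algorithm, the generalization error is $\mathcal{O}(\hg\log(N/\delta))$ with probability $1-\delta$. If the algorithm has $L_2$-stability $\gamma$ under the data distribution, then $\hg$ is of order $(\gamma+N^{-1/2}+m^{-1})\log^{5/2}N$. No higher moment, worst-case stability or continuity of the loss is needed, and $\sqrt N$ auxiliary points suffice. Each term of the rate, and the quadratic tail of $\hg$, is optimal up to logarithms. As a consequence, one can choose among $K$ arbitrary algorithms, all trained on the entire sample, and compete with every $L_2$-stable one at a cost logarithmic in $K$. The main tool is a transfer lemma, which shows that a sample perturbed according to the losses of its own model can remain i.i.d.\ up to a constant factor.
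\end{abstract}

\section{Introduction}

A learning algorithm $A:\cZ^N\to\mathcal{W}$ turns a sample $S=(Z_1,\dots,Z_N)$, drawn i.i.d.\ from an unknown distribution $P$, into a model $A(S)$. Given a loss $\ell:\mathcal{W}\times\cZ\to[0,1]$, the population and empirical risks of this model are
\[
R(A(S)):=\E_{Z\sim P}[\ell(A(S);Z)],\qquad R_S(A(S)):=\frac1N\sum_{i=1}^N\ell(A(S);Z_i).
\]
We want bounds on their difference that hold with probability $1-\delta$ and grow only logarithmically in $1/\delta$. Such bounds survive a union bound, so they can be used to choose among many trained models.

Algorithmic stability provides dimension-free bounds in two regimes. Uniform stability limits the effect of one example on every data set, and it gives exponential tails. It fails for most classification rules. $L_2$-stability limits the same effect only in mean square under $P$. It holds far more widely, but it lets the algorithm behave arbitrarily on a polynomially small fraction of samples. We show that these bad samples can be recognized, with an exponentially small chance of missing one, while the model is still trained on all of $S$.

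\subsection{Prior Results}

For a $\gamma$-uniformly stable algorithm, the work of \citet{be02}, \citet{fv19} and \citet{bkz20} was recently completed by \citet{nn26}, who proved that with probability $1-\delta$,
\begin{equation}\label{eq:unif}
|R(A(S))-R_S(A(S))|\lesssim\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/N}.
\end{equation}
Exponential bounds are also known under distribution dependent assumptions that themselves make instability exponentially rare. These include almost-everywhere stability \citep{kn02} and $L_q$-stability with $q$ growing as $\delta$ decreases \citep{as19,yl23a}.

If only the second moment of the change in loss is bounded, by $\gamma^2$, then the variance computation of \citet{bkz20} and \citet{yl22} gives
\begin{equation}\label{eq:cheb}
|R(A(S))-R_S(A(S))|\lesssim(\gamma+N^{-1/2})/\sqrt\delta .
\end{equation}
\citet{yl22} remove the polynomial dependence on $\delta$ by confidence-boosting. They train on $K\asymp\log(1/\delta)$ disjoint parts of the sample and select one run by validation, so the returned model has seen only $N/K$ points. Validation is costly even for a single run. A holdout of $m$ points has accuracy $\sqrt{\log(1/\delta)/m}$, so reaching the rate $N^{-1/2}$ takes about as many points as training does.

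\medskip
\noindent\textbf{Open problem.} \citet{yl22} ask whether exponential bounds can be obtained from $L_2$-stability, and they leave open the full-batch setting, in which the model is $A(S)$ itself. The bound \eqref{eq:cheb} cannot be improved as it stands (Proposition~\ref{prop:limits}). What remains is whether $A(S)$ admits a data-dependent exponential bound of nearly the same typical size, without a large validation set.

\subsection{Overview of Our Results}

We answer this question affirmatively by auditing the trained model. Throughout, $N\ge8$. For an integer $1\le k\le\sqrt N$, put
\begin{equation}\label{eq:par}
\Lambda:=\log N,\qquad\theta:=1/\Lambda,\qquad p:=k/N,\qquad J:=\lfloor\log_2(N/2k)\rfloor .
\end{equation}

\textbf{Hiding and reconstructing.} Algorithm~\ref{alg} hides about $k$ training points, with a slight preference for those of large loss. It then tries to reconstruct the loss function of $A(S)$ without them, by repeatedly replacing other points with the opposite preference and retraining. The output $Y$ is small if the reconstruction succeeds. A randomized $A$ is always run with the same seed.

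\begin{algorithm}[t]
\caption{Audit of Size $k$}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Algorithm $A$, loss $\ell$, sample $S$, and $m$ auxiliary points drawn i.i.d.\ from $P$.}
\Output{A number $Y$, set to $+\infty$ if the auxiliary points run out.}
Set $f:=\ell(A(S);\cdot)$ and $g_0:=0$\;
Put each $i\in[N]$ in $T$ independently with probability $1-e^{-p(1+\theta f(Z_i))}$\;
\For{$r=1,\dots,J+2$}{
Put each $i\notin T$ in $T_r$ independently with probability $1-e^{-p(1-\theta g_{r-1}(Z_i))}$\;
Form $S^{[r]}$ from $S$ by overwriting the entries in $T\cup T_r$ with unused auxiliary points\;
Set $g_r:=\ell(A(S^{[r]});\cdot)$\;
}
Set $D:=f-g_{J+2}$, take $k$ unused auxiliary points $\tilde Z_1,\dots,\tilde Z_k$, and return
\[
Y:=\theta\Big[\sum_{i\in T}\frac{D(Z_i)}{1+\theta f(Z_i)}-\sum_{j=1}^kD(\tilde Z_j)\Big]
+\theta^2\Big[\sum_{i\in T}D(Z_i)^2+\sum_{j=1}^kD(\tilde Z_j)^2\Big]+2p|T| .
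\]
\end{algorithm}

For each power of two $k\le\sqrt N$ we run the audit twice, with the losses $\ell$ and $1-\ell$. All audits may reuse the same $m$ auxiliary points. Say that $k$ \emph{passes} if both runs return $Y\le1$, and define
\begin{equation}\label{eq:hg}
\hg:=\min\big(\{1\}\cup\{\Lambda/k:\ k\text{ passes}\}\big).
\end{equation}
This takes $\mathcal{O}(\log^2N)$ calls to $A$ and requires no knowledge of $\gamma$, $\delta$ or $P$.

\textbf{Main results.}
\begin{itemize}
\item \emph{Generalization} (Theorem~\ref{thm:main}). For every algorithm, with probability $1-\delta$,
\[
|R(A(S))-R_S(A(S))|\le\hg\log(12N^2/\delta).
\]
Under $L_2$-stability, $\hg$ is of order $(\gamma+N^{-1/2}+m^{-1})\log^{5/2}N$. The auxiliary sample enters as $m^{-1}$, compared with $m^{-1/2}$ for a holdout.
\item \emph{Selection without splitting} (Theorem~\ref{thm:select}). Among $K$ algorithms trained on all of $S$, we select one whose risk is close to that of any $L_2$-stable candidate. The cost is logarithmic in $K$, and the other candidates are arbitrary.
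\item \emph{Limits} (Proposition~\ref{prop:limits}). The random normalizer $\hg$ cannot be replaced by a constant of comparable size, seed selection alone cannot boost confidence, and the term $m^{-1}$ is necessary.
\end{itemize}

\section{Exponential Generalization Bounds in the Full-Batch Setting}

\subsection{Preliminaries and a Key Lemma}

\textbf{Notation.} The symbols $\lesssim$, $c$ and $C$ involve absolute constants only, and all maps are assumed measurable. For $x\in\cZ^N$, let $x^{i\leftarrow z}$ be $x$ with its $i$th entry replaced by $z$. Let $S^{(i)}:=S^{i\leftarrow Z_i'}$, where $Z_i'\sim P$ is independent of $S$. For a function $h$ on $\cZ$ we write
\[
F_x:=\ell(A(x);\cdot),\qquad Ph:=\E_{Z\sim P}[h(Z)],\qquad\|h\|_x^2:=\frac1N\sum_{i=1}^Nh(x_i)^2 .
\]
For a random variable, $\|\cdot\|_2$ is the $L_2$ norm. The seed of $A$ is independent of the data. It is held fixed in every resampling operation and is averaged in unconditional expectations.

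\begin{definition}[$L_2$-stability]\label{def}
$A$ has $L_2$-stability $\gamma$ under $P$ if, for every $i\in[N]$,
\[
\|\ell(A(S);Z)-\ell(A(S^{(i)});Z)\|_2\le\gamma
\]
both for an independent $Z\sim P$ and for $Z=Z_i$. The two runs share their seed.
\end{definition}

This is the notion of \citet{kkv11} in the form used by \citet{yl22}, whose proofs invoke it at both kinds of test point. The second kind is needed even for \eqref{eq:cheb}, since it excludes memorization.

The difficulty is that Definition~\ref{def} concerns i.i.d.\ samples only. The audit chooses its retraining sets by looking at the model, and it could steer them into the small set on which $A$ is unstable. The key lemma gives a condition under which this does not happen.

For $h:\cZ\to[-1,1]$ and $0\le s\le J$, put
\[
t_s:=(2^s-1)p\le\tfrac12,\qquad q_h:=1-e^{-p(2+\theta h)},\qquad\rho_s:=\sqrt{2^s/(k\Lambda)} .
\]
Let $Q_s^h(x)$ be the law of the sample obtained from $x$ by treating the entries independently, in two stages. First, the entry is redrawn from $P$ with probability $t_s$. Second, its current value $y$ is redrawn from $P$ with probability $q_h(y)$. Write $Q_s^h\Phi(x)$ for the mean of $\Phi$ under this law. The audit operates at scale $s=0$; the other scales occur only in the analysis.

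Let $X_0:=S$. Obtain $X_{s+1}$ from $X_s$ by redrawing each entry independently with probability
\[
u_s:=\frac{t_{s+1}-t_s}{1-t_s}\le2^{s+1}p .
\]

\begin{lemma}[Transfer]\label{lem:transfer}
Suppose that $N$ exceeds an absolute constant and $4k^2\Lambda\le N$. For $0\le s\le J$, let $h_s:\cZ\to[-1,1]$ be determined by $X_s$, and define the event
\[
\cG_s:=\big\{\|h_j-h_{j+1}\|_{X_j}\le\rho_j\ \text{ for all }s\le j<J\big\}.
\]
Then, for every $\Phi:\cZ^N\to[0,1]$ and every $s$,
\[
\E\big[\one_{\cG_s}\,Q_s^{h_s}\Phi(X_s)\big]\lesssim\E[\Phi(S)]+N^{-2}.
\]
\end{lemma}

\begin{remark}
Given $S$, the law $Q_0^{h_0}(S)$ can be nearly singular with respect to uniform resampling. The lemma says that, after averaging over $S$, the perturbed sample is nevertheless dominated on $\cG_0$ by a constant multiple of $P^N$, up to mass $\mathcal{O}(N^{-2})$. The proof, in Appendix~\ref{app:transfer}, absorbs each increment $h_s-h_{s+1}$ into the sampling noise present at scale $s$.
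\end{remark}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $\hg$ be the statistic \eqref{eq:hg}, computed with $m\ge1$ auxiliary points.
\begin{enumerate}
\item[(a)] For every algorithm $A$, every $P$ and every $\delta\in(0,1)$,
\[
\PP\Big(|R(A(S))-R_S(A(S))|>\hg\log\frac{12N^2}{\delta}\Big)\le\delta .
\]
\item[(b)] If $A$ has $L_2$-stability $\gamma$ under $P$, and $\bg:=\gamma+N^{-1/2}+m^{-1}$, then for every $t>0$,
\[
\PP\big(\hg>t\,\bg\log^{5/2}N\big)\lesssim t^{-2}.
\]
In particular, $\E[\hg]\lesssim\bg\log^{5/2}N$.
\end{enumerate}
The probabilities are over the data, the seed and the randomness of the audits.
\end{theorem}

\begin{proof}[Proof in sketch]
For a fixed set $T$, the reconstruction $g_{J+2}$ does not depend on the hidden points. Summing a likelihood ratio over all $T$ therefore gives an exponential moment bound, which proves (a).

For (b), we run a mean-field version of the audit at every scale $s$. If its current residual satisfies the condition of Lemma~\ref{lem:transfer}, then $L_2$-stability applies to the next retraining set. This in turn makes the next residual satisfy the condition. Each round brings the residual down by one scale. After $J+1$ rounds the two preferences essentially cancel, and the last round can be analyzed under uniform resampling. Appendices~\ref{app:valid}--\ref{app:finish} contain the full proof.
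\end{proof}

\begin{remark}
Take $m=\lceil\sqrt N\rceil$ and $\varepsilon=C(\gamma+N^{-1/2})\log^{5/2}N$. The observable event $\{\hg\le\varepsilon\}$ then has probability at least $0.99$. The probability that it occurs while the generalization error exceeds $\varepsilon\log(12N^2/\delta)$ is at most $\delta$, for every $\delta$. So the polynomial part of the tail in \eqref{eq:cheb} falls on runs that the audit flags.
\end{remark}

\subsection{On Excess Risk Bounds}

Let $A_1,\dots,A_K$ be any algorithms. They may, for example, be one method with different seeds or hyperparameters. Train each on the entire sample, compute its statistic $\hg_j$ using the same $m$ auxiliary points, and select
\begin{equation}\label{eq:select}
j^*\in\mathop{\arg\min}_{j\in[K]}\Big\{R_S(A_j(S))+\hg_j\log\frac{12KN^2}{\delta}\Big\}.
\end{equation}

\begin{theorem}\label{thm:select}
With probability at least $1-\delta$,
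\[
R(A_{j^*}(S))\le\min_{j\in[K]}\Big\{R(A_j(S))+2\hg_j\log\frac{12KN^2}{\delta}\Big\}.
\]
If $\delta=1/N$ and $\gamma_j\le1$ denotes the $L_2$-stability of $A_j$ under $P$, then
\[
\E[R(A_{j^*}(S))]\le\min_{j\in[K]}\Big\{\E[R(A_j(S))]+C\Big(\gamma_j+\frac1{\sqrt N}+\frac1m\Big)\log^{5/2}(N)\log(KN)\Big\}.
\]
\end{theorem}

\begin{remark}
Selection by training error has no such guarantee, even if all candidates are stable. Let $P$ be uniform on $[0,1]$, divided into $K$ equal intervals. When $Z_1$ lies in interval $j$, let $A_j$ have loss $\one\{z\notin S\}$; otherwise let it have constant loss $1/2$. Every $A_j$ has $\gamma_j\le\sqrt{2/K}$ and expected risk at most $1/2+1/K$. Yet the candidate of smallest training error always has risk one.
\end{remark}

\subsection{On Lower Bounds}

The terms $\gamma$ and $N^{-1/2}$ are needed already for uniformly stable algorithms \citep{ll20}. The next result, proved in Appendix~\ref{app:limits}, covers the other features of Theorem~\ref{thm:main}. Call a procedure \emph{black-box} if it runs $A$ only on $N$-tuples of distinct entries of the $N+m$ available points, and sees only the resulting losses at those $N+m$ points. Algorithm~\ref{alg} is black-box.

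\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(a)] For $\gamma\in(0,1)$ and $1\le t\le1/\gamma$, some algorithm with $L_2$-stability $\gamma$ has generalization error $t\gamma$ with probability $1/(2t^2)$.
\item[(b)] For every power of two $K$, there is an algorithm with $K$ equally likely seeds such that
\[
\sup_{x,x',z}\E_{\rm seed}\big[(\ell(A(x);z)-\ell(A(x');z))^2\big]\le2/K,
\]
and the following holds. Every rule that selects a seed from $S$ and a complete description of $A$ incurs generalization error at least $1/2$ with probability at least $1/(2K)$, for some $P$.
\item[(c)] Let $m\le\sqrt N$ and $C/\sqrt N\le\varepsilon\le c$. Suppose that a black-box procedure outputs a number $B$ that bounds the generalization error with probability $1-\delta$ for every algorithm, loss and distribution. Suppose also that $\PP(B\le\varepsilon/2)\ge1/2$ for a constant algorithm whose loss is a fair coin. Then $\delta\gtrsim e^{-5\varepsilon m}$.
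\end{enumerate}
\end{proposition}

By (a), the tail $t^{-2}$ in Theorem~\ref{thm:main} is optimal up to logarithms. By (b), choosing a seed from $S$ alone cannot give an exponential bound, even under the stronger $L_2$-uniform stability of \citet{yl23b}. By (c), a term of order $\log(1/\delta)/m$ is needed even when $\gamma=0$ and retraining is unlimited.

\section{Implications for SGD and Classification Rules}

\subsection{SGD with a Tuned Step-Size Schedule}

Suppose that $\ell$ is convex, $G$-Lipschitz and $L$-smooth. Consider averaged projected SGD under with-replacement sampling. For steps $\eta_t\le2/L$, \citet[Appendix C.1]{yl22} prove $L_2$-stability of order
\[
\gamma(\eta):=G^2\Big(\sqrt{\tfrac1N\textstyle\sum_t\eta_t^2}+\tfrac1N\textstyle\sum_t\eta_t\Big).
\]
Their proof bounds the distance between parameters, so it covers both test points of Definition~\ref{def}. Theorem~\ref{thm:select} then gives the following.

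\begin{corollary}
Run SGD on the entire sample with any $K$ step-size schedules. Select one run by \eqref{eq:select}, with $\delta=1/N$ and $m=\lceil\sqrt N\rceil$. For each candidate schedule $\eta$ with $\eta_t\le2/L$, the expected risk of the selected model exceeds that of $\eta$ by at most
\[
C\big(\gamma(\eta)+N^{-1/2}\big)\log^{5/2}(N)\log(KN).
\]
\end{corollary}

\subsection{Rules Without Uniform Stability}

Under the zero-one loss, a deterministic binary classifier whose predictions depend on the data has uniform stability one, so \eqref{eq:unif} is vacuous. Our results still apply.

Suppose that a symmetric algorithm has, on average, at most $\sigma$ sample points whose removal changes its output. The hard-margin SVM is an example, with $\sigma$ the expected number of support vectors. Both $A(S)$ and $A(S^{(i)})$ equal the model trained without entry $i$, except with probability $2\sigma/N$. Hence $\gamma\le\sqrt{2\sigma/N}$.

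Next take the $\nu$-nearest neighbor rule, with no distance ties, and let it ignore a training point equal to the query. Its empirical risk is then the leave-one-out error. A replacement changes a prediction only if the old or the new point is among the $\nu$ neighbors used. By exchangeability $\gamma\le\sqrt{2\nu/N}$, as in \citet{rw78}.

Either rule can therefore serve as the benchmark in Theorem~\ref{thm:select}, alongside candidates about which nothing is known.

\section{Other Related Work}

Distribution dependent stability goes back to \citet{rw78} and \citet{dw79}. For SGD with a Lipschitz loss, high-probability bounds also follow from stability that is worst-case over the data but varies with the index \citep{fl24}. Our completeness proof uses no worst-case property of $A$.

\citet{kb23} and \citet{lb24} show that stability itself cannot be tested with useful power from limited data. Theorem~\ref{thm:main} is consistent with this, because a small $\hg$ certifies the fitted model and implies no bound on $\gamma$. Other a posteriori guarantees include the support-constraint bounds of \citet{cg18}, and the bounds of \citet{ew26} based on stability quantities certified on the observed sample.

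Several ideas in the proofs have precedents. The likelihood ratio behind Theorem~\ref{thm:main}(a) combines betting \citep{wr24} with a discrete analogue of the anticipative change of variables of \citet{r74}. \citet{nn26} bound a related product expectation by counting fixed points. Comparing a function with its smoothings at all scales was suggested by the Lipschitz approximation of Sobolev functions on Gaussian space \citep{abt18}. Proposition~\ref{prop:limits}(b) uses the secret sharing scheme of \citet{s79}.

\section{Conclusions}

A second moment bound on stability, under the data distribution alone, suffices for an observable exponential generalization bound for the model trained on the entire sample. The bound has the optimal typical size up to logarithms and needs only $\sqrt N$ auxiliary points.

Two gaps remain. We do not know whether the factor $\log^{5/2}N$ is needed, or whether the sampling term $\log(N/\delta)/\sqrt N$ can be reduced to the one in \eqref{eq:unif}. Also, Theorem~\ref{thm:main}(b) averages over the sample. We have not shown that, under $L_2$-uniform stability, trying several seeds makes some audit pass with probability $1-\delta$.

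\appendix

\section{Auxiliary Lemmas}

We use the Efron--Stein and Bernstein inequalities in their textbook forms. The first lemma below is standard. The second is the covariance estimate of \citet[Section 5]{bkz20}.

\begin{lemma}\label{lem:noise}
Let $X$ have independent entries, and obtain $X'$ by redrawing each entry independently with probability $u$. Let $X^{(l)}$ be $X$ with entry $l$ redrawn. For every square-integrable $\varphi$,
\[
\|\varphi(X)-\varphi(X')\|_2^2\le u\sum_l\|\varphi(X)-\varphi(X^{(l)})\|_2^2 .
\]
\end{lemma}
\begin{proof}
In terms of the Hoeffding decomposition $\varphi=\sum_I\varphi_I$, the left side is $2\sum_I(1-(1-u)^{|I|})\|\varphi_I\|_2^2$ and the right side is $2u\sum_I|I|\|\varphi_I\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $H_i,H_l$, with $i\ne l$, be bounded functions of independent variables, and let $\E_i$ integrate out the $i$th variable. If $\E_iH_i=\E_lH_l=0$, then
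\[
\E[H_iH_l]\le\|H_i-\E_lH_i\|_2\,\|H_l-\E_iH_l\|_2 .
\]
\end{lemma}
\begin{proof}
The products $H_l\,\E_lH_i$, $H_i\,\E_iH_l$ and $\E_lH_i\,\E_iH_l$ have mean zero. Thus $\E[H_iH_l]=\E[(H_i-\E_lH_i)(H_l-\E_iH_l)]$, and Cauchy--Schwarz applies.
\end{proof}

We measure the instability of $A$ at a sample $x$ by
\[
\Psi(x):=\frac1{N^2}\sum_{i\ne l}\E_{Z\sim P}\big[(F_x(x_i)-F_{x^{l\leftarrow Z}}(x_i))^2\big]\in[0,1].
\]

\begin{lemma}\label{lem:psi}
If $A$ has $L_2$-stability $\gamma$, then $\E[\Psi(S)]\le9\gamma^2$. If $S'$ is obtained from $S$ by redrawing each entry with probability $u$, then $\E\|F_S-F_{S'}\|_S^2\lesssim uN\bg^2$.
\end{lemma}
\begin{proof}
For $i\ne l$, move from $S$ to $S^{(l)}$ by replacing entry $i$, replacing entry $l$, and restoring entry $i$. By Definition~\ref{def}, each move changes the loss at $Z_i$ by at most $\gamma$ in $L_2$. This gives the first claim.

For the second, fix $i$. The event that entry $i$ is redrawn contributes at most $u$ to $\E[(F_S(Z_i)-F_{S'}(Z_i))^2]$. On its complement, apply Lemma~\ref{lem:noise} to the other entries, conditionally on $Z_i$ and the seed. This contributes at most $9uN\gamma^2$. Finally, $\bg^2\ge\gamma^2+1/N$.
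\end{proof}

\section{Proofs for the Results in Section 2}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

In this subsection $N$ is large and $4k^2\Lambda\le N$. Since $2^J>N/(4k)$, we have $\rho_J\ge1$. We also have
\[
p\le q_h\le3p,\qquad|q_h-q_{h'}|\le p\theta|h-h'| .
\]
Under $Q_s^h(x)$, entry $i$ is \emph{kept}, meaning that it is never redrawn, with probability $(1-t_s)(1-q_h(x_i))\ge1/4$. Otherwise it is \emph{refreshed}, and its new value has subprobability density
\begin{equation}\label{eq:dens}
\psi_i^h(z)=(1-t_s)q_h(x_i)+t_s\big(1-q_h(z)+Pq_h\big)\in\big[\tfrac12\,2^sp,\ 3\cdot2^sp\big]
\end{equation}
with respect to $P$. We include the kept/refreshed mark in the outcome.

\begin{lemma}\label{lem:compare}
Let $h,h':\cZ\to[-1,1]$ satisfy $\|h-h'\|_x\le4\rho_s$. Then
\begin{align}
Q_s^h\Phi(x)&\le e^{C(\Lambda^{-1}+2^{-s})}\,Q_s^{h'}\Phi(x)+N^{-3}&&\text{for }0\le\Phi\le1,\label{eq:cmp1}\\
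\big(Q_s^h\Phi(x)\big)^2&\le2\,Q_s^{h'}\Phi^2(x)&&\text{for bounded }\Phi.\label{eq:cmp2}
\end{align}
\end{lemma}
\begin{proof}
Let $1+\zeta_i$ be the likelihood ratio of entry $i$ under $h$ against $h'$, and let $\Delta:=h-h'$. If the entry is kept, then $|\zeta_i|\le4p\theta$. If it is refreshed, then \eqref{eq:dens} gives
\[
|\zeta_i|\le2\theta2^{-s}|\Delta(x_i)|+8p\theta .
\]
Since $p\le2^{-s}$, in both cases $|\zeta_i|\le12\theta2^{-s}\le1$. An entry is refreshed with probability at most $3\cdot2^sp$, so
\[
v:=\sum_i\E_{h'}[\zeta_i^2]\lesssim\theta^2k2^{-s}\|\Delta\|_x^2+Np^2\theta^2\lesssim\Lambda^{-3}.
\]
Under $h'$, the full likelihood ratio has second moment at most $e^v\le2$. Cauchy--Schwarz gives \eqref{eq:cmp2}.

Under $h$, the sum $\sum_i\zeta_i$ has mean $v$ and variance at most $2v$. By Bernstein's inequality, except with probability $N^{-3}$,
\[
\sum_i\log(1+\zeta_i)\le\sum_i\zeta_i\lesssim v+\sqrt{v\Lambda}+\theta2^{-s}\Lambda\lesssim\Lambda^{-1}+2^{-s}.
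\]
Changing measure on this event gives \eqref{eq:cmp1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Uniform resampling is reversible with respect to $P^N$. Hence, given $X_{s+1},\dots,X_J$, the sample $X_s$ is distributed as $X_{s+1}$ with each entry redrawn with probability $u_s$. As $(1-u_s)(1-t_s)=1-t_{s+1}$, we get
\begin{equation}\label{eq:tower}
\E\big[Q_s^{h_{s+1}}\Phi(X_s)\,\big|\,X_{s+1},\dots,X_J\big]=Q_{s+1}^{h_{s+1}}\Phi(X_{s+1}).
\end{equation}
Put $a_s:=\E[\one_{\cG_s}Q_s^{h_s}\Phi(X_s)]$. For $s<J$, use \eqref{eq:cmp1} on $\cG_s$ to replace $h_s$ by $h_{s+1}$. Then enlarge $\cG_s$ to $\cG_{s+1}$, which is determined by $X_{s+1},\dots,X_J$. By \eqref{eq:tower},
\[
a_s\le e^{C(\Lambda^{-1}+2^{-s})}a_{s+1}+N^{-3}.
\]
At the last scale, $\|h_J\|_{X_J}\le1\le\rho_J$, so \eqref{eq:cmp1} lets us replace $h_J$ by $0$. The kernel $Q_J^0$ preserves $P^N$. Thus the same inequality holds for $s=J$, with $a_{J+1}:=\E[\Phi(S)]$. The lemma follows because $\sum_{s\le J}(\Lambda^{-1}+2^{-s})\lesssim1$.
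\end{proof}

We will apply Lemma~\ref{lem:transfer} through the following variance bound.

\begin{lemma}\label{lem:var}
For a fixed seed, a fixed $x$ and $\tilde X\sim Q_s^h(x)$,
\[
\E\|F_{\tilde X}-\E F_{\tilde X}\|_x^2\lesssim2^sk\big(Q_s^h\Psi(x)+N^{-1}\big).
\]
\end{lemma}
\begin{proof}
Put $\tau:=2^sp$ and $\varphi_i(y):=F_{y^{i\leftarrow x_i}}(x_i)$. The variables $F_{\tilde X}(x_i)$ and $\varphi_i(\tilde X)$ agree unless entry $i$ is refreshed. Hence
\[
\Var F_{\tilde X}(x_i)\le6\tau+2\Var\varphi_i(\tilde X).
\]
Two independent copies of entry $l$ differ only if one of them is refreshed. By Efron--Stein, the symmetry between the two copies, and the upper bound in \eqref{eq:dens},
\[
\Var\varphi_i(\tilde X)\le3\tau\sum_{l\ne i}\E\big[(\varphi_i(\tilde X)-\varphi_i(\tilde X^{l\leftarrow Z}))^2\big],
\]
where $Z\sim P$ is independent. The law of $\tilde X^{i\leftarrow x_i}$ is that of $\tilde X$ conditioned on keeping entry $i$, an event of probability at least $1/4$. Each summand is therefore at most $4\E[(F_{\tilde X}(\tilde X_i)-F_{\tilde X^{l\leftarrow Z}}(\tilde X_i))^2]$. Average over $i$ and use $\tau N=2^sk$.
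\end{proof}

\subsection{An Exponential Moment Bound for Every Algorithm}\label{app:valid}

\begin{lemma}\label{lem:valid}
For every $A$ and $P$, the output of Algorithm~\ref{alg} satisfies
\[
\E\exp\Big(\theta k\big(R_S(A(S))-R(A(S))\big)-Y\Big)\le N+1 .
\]
\end{lemma}
\begin{proof}
Running out of auxiliary points only increases $Y$, so we may assume an unlimited supply. Put $g:=g_{J+2}$, $u:=k(1+\theta f)$ and $v:=k(1+\theta g)$, and define
\[
W:=\exp\Big(-Pv+\frac1N\sum_{i\notin T}u(Z_i)\Big)\prod_{i\in T}\frac{v(Z_i)}{u(Z_i)},\qquad
W':=e^{-\theta kPD}\prod_{j=1}^k\big(1+\theta D(\tilde Z_j)\big).
\]
For a fixed $U\subseteq[N]$, let $v_U$ be the function $v$ that results when the loop is run with $T=U$. It depends on $(Z_i)_{i\notin U}$, the seed, the auxiliary points and the coins of the loop. It does not depend on $(Z_i)_{i\in U}$. Given all the data, the seed and those coins, the probability that $T=U$ is at most
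\[
\exp\Big(-\frac1N\sum_{i\notin U}u(Z_i)\Big)\prod_{i\in U}\frac{u(Z_i)}N .
\]
Sum over $U$, integrate out $(Z_i)_{i\in U}$, and use $e^{-y}y^n\le n!$. This gives
\[
\E[W]\le\sum_U\E\Big[e^{-Pv_U}\prod_{i\in U}\frac{v_U(Z_i)}N\Big]
=\sum_U\frac{\E\big[e^{-Pv_U}(Pv_U)^{|U|}\big]}{N^{|U|}}
\le\sum_{n=0}^N\binom Nn\frac{n!}{N^n}\le N+1 .
\]
Given everything that precedes the $\tilde Z_j$, the mean of $W'$ is $e^{-\theta kPD}(1+\theta PD)^k\le1$. Hence $\E[WW']\le N+1$.

Now $v/u=1-\theta D/(1+\theta f)$ and $\theta\le1/2$. Also $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $u\le2k$. Therefore
\[
\log(WW')\ge\theta k\Big(\frac1N\sum_{i=1}^Nf(Z_i)-Pg-PD\Big)-Y .
\]
Since $Pg+PD=Pf$, the lemma follows.
\end{proof}

\subsection{$L_2$-Stable Algorithms Pass the Audit}

\begin{lemma}\label{lem:complete}
If $A$ has $L_2$-stability $\gamma$ under $P$, then $\PP(Y>1)\lesssim\omega^2$, where $\omega:=k\bg\Lambda^{3/2}$.
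\end{lemma}
\begin{proof}
We may assume $\omega\le1/2$, which implies $4k^2\Lambda\le N$. We may also assume that $N$ is large, since $\omega\ge N^{-1/2}$.

Each of $|T|$ and $|T_r|$ is stochastically dominated by $\mathrm{Bin}(N,2p)$. So the number of auxiliary points requested has $L_2$ norm $\lesssim k\Lambda$, and it exceeds $m$ with probability $\lesssim(k\Lambda/m)^2\le\omega^2$. From now on we assume an unlimited supply.

\medskip\noindent\textbf{Step 1: a mean-field audit at every scale.}
For $0\le s\le J$, set $b_s^0:=0$ and define recursively
\[
h_s^r:=F_{X_s}-b_s^r,\qquad b_s^{r+1}:=\E_{\tilde X}[F_{\tilde X}],\qquad V_s^r:=\E_{\tilde X}\|F_{\tilde X}-b_s^{r+1}\|_{X_s}^2,
\]
where $\tilde X\sim Q_s^{h_s^r}(X_s)$. These objects are determined by $X_s$ and the seed, and $|h_s^r|\le1$. Let $\cG_s^r$ be the event of Lemma~\ref{lem:transfer} for the family $(h_s^r)_s$.

Apply Lemma~\ref{lem:var} and then Lemma~\ref{lem:transfer} with $\Phi=\Psi$, for each fixed seed. Averaging over the seed and using Lemma~\ref{lem:psi} gives
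\begin{equation}\label{eq:V}
\E\big[\one_{\cG_s^r}V_s^r\big]\lesssim2^sk\bg^2=\frac{\omega^2}{\Lambda^2}\,\rho_s^2 .
\end{equation}
The constant does not depend on $r$. This is why the errors of successive rounds add rather than multiply.

\medskip\noindent\textbf{Step 2: the condition of the transfer lemma propagates.}
Fix $r$ and $s<J$. Let $\tilde b$ be the mean of $F_{\tilde X}$ under $Q_s^{h_{s+1}^r}(X_s)$. Then
\begin{equation}\label{eq:three}
h_s^{r+1}-h_{s+1}^{r+1}=(F_{X_s}-F_{X_{s+1}})+(\tilde b-b_s^{r+1})+(b_{s+1}^{r+1}-\tilde b).
\end{equation}
We bound the three terms in the norm $\|\cdot\|_{X_s}$.

The first has mean square $\lesssim2^sk\bg^2$ by Lemma~\ref{lem:psi}.

For the second, on $\cG_s^r$ we may apply \eqref{eq:cmp2} with $h=h_{s+1}^r$, $h'=h_s^r$ and $\Phi(y)=F_y(z)-b_s^{r+1}(z)$. Averaging over the entries $z$ of $X_s$ gives
\[
\|\tilde b-b_s^{r+1}\|_{X_s}^2\le2V_s^r .
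\]

For the third, let $d_s$ be the fraction of entries redrawn between $X_s$ and $X_{s+1}$. Then $\E[d_s]=u_s\lesssim2^sk\bg^2$, and
\begin{equation}\label{eq:norms}
\|h\|_{X_s}^2\le\|h\|_{X_{s+1}}^2+d_s\qquad\text{whenever }|h|\le1 .
\end{equation}
By Jensen's inequality and \eqref{eq:tower},
\[
\E\big[\|\tilde b-b_{s+1}^{r+1}\|_{X_{s+1}}^2\,\big|\,X_{s+1},\dots,X_J,\text{seed}\big]\le V_{s+1}^r .
\]

Since $\cG_s^r\subseteq\cG_{s+1}^r$, these estimates and \eqref{eq:V} yield
\[
\E\big[\one_{\cG_s^r}\|h_s^{r+1}-h_{s+1}^{r+1}\|_{X_s}^2\big]\lesssim\omega^2\rho_s^2/\Lambda^2 .
\]
Markov's inequality and a union bound over $s$ give $\PP(\cG_0^r\setminus\cG_0^{r+1})\lesssim\omega^2/\Lambda$. The complement of $\cG_0^0$ obeys the same bound, because $h_s^0-h_{s+1}^0$ is just the first term of \eqref{eq:three}. Hence $\cG_0^0,\dots,\cG_0^J$ all hold, except with probability $\lesssim\omega^2$.

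\medskip\noindent\textbf{Step 3: each round gains one scale.}
Let $U_s$ be the mean of $\|F_{X_s}-F_{\tilde X}\|_{X_s}^2$ under $\tilde X\sim Q_s^0(X_s)$. This kernel is uniform resampling with probability at most $3\cdot2^sp$, so Lemma~\ref{lem:psi} gives $\E[U_s]\lesssim2^sk\bg^2$. Let $\cE$ be the event that $\cG_0^0,\dots,\cG_0^J$ hold, that $2U_s\le\rho_s^2$ for all $s\le J$, and that $d_s\le\rho_s^2$ for all $s<J$. By Step 2 and Markov's inequality,
\begin{equation}\label{eq:E}
\PP(\cE^c)\lesssim\omega^2 .
\end{equation}
Applying \eqref{eq:cmp2} with $h=h_s^r$, $h'=0$ and $\Phi(y)=F_{X_s}(z)-F_y(z)$ shows that
\begin{equation}\label{eq:gain}
\|h_s^r\|_{X_s}\le4\rho_s\quad\Longrightarrow\quad\|h_s^{r+1}\|_{X_s}^2\le2U_s .
\end{equation}
We claim that on $\cE$ the left side of \eqref{eq:gain} holds whenever $r+s=J$. For $r=0$ it follows from $\rho_J\ge1$. Suppose it holds for $(r,s)$ with $s\ge1$. Then $\|h_s^{r+1}\|_{X_s}\le\rho_s$, and by $\cG_0^{r+1}$ and \eqref{eq:norms},
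\[
\|h_{s-1}^{r+1}\|_{X_{s-1}}\le\rho_{s-1}+\rho_s+\sqrt{d_{s-1}}\le(2+\sqrt2)\rho_{s-1}\le4\rho_{s-1}.
\]
This proves the claim. Using \eqref{eq:gain} once more, at $(r,s)=(J,0)$, we conclude that
\begin{equation}\label{eq:last}
\|f-b_0^{J+1}\|_S^2\le2U_0\qquad\text{on }\cE .
\end{equation}

\medskip\noindent\textbf{Step 4: comparison with an ideal audit.}
Define the \emph{ideal audit} by changing the rule for drawing $T_r$ in Algorithm~\ref{alg}. For $r\le J+1$ it uses $b_0^{r-1}$ in place of $g_{r-1}$. For $r=J+2$ it uses $f$.

Condition on $S$ and the seed. In the ideal audit, for $r\le J+1$, the sample $S^{[r]}$ has marginal law $Q_0^{h_0^{r-1}}(S)$. So the mean of $\|g_r-b_0^r\|_S^2$ is $V_0^{r-1}$.

We have $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. Consequently, the laws of $T_r$ obtained from two functions $g,g':\cZ\to[0,1]$ have relative entropy $\lesssim k\theta^2\|g-g'\|_S^2$. Let $\mathcal{K}$ be the conditional relative entropy of the ideal transcript with respect to the real one. By the chain rule,
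\[
\mathcal{K}\lesssim k\theta^2\Big(\sum_{r=0}^JV_0^r+\|f-b_0^{J+1}\|_S^2\Big).
\]
By \eqref{eq:V} and \eqref{eq:last}, $\E[\one_\cE\mathcal{K}]\lesssim k^2\bg^2/\Lambda\le\omega^2$.

For probability measures $\mu,\nu$ and any event $B$,
\[
\mu(B)\le2\nu(B)+2\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le2\nu(B)+2\,\mathrm{KL}(\nu\,\|\,\mu).
\]
Given $S$ and the seed, both audits are independent of $X_1,\dots,X_J$. Together with \eqref{eq:E}, this gives
\begin{equation}\label{eq:reduce}
\PP(Y>1)\lesssim\PP_{\rm ideal}(Y>1)+\omega^2 .
\end{equation}

\medskip\noindent\textbf{Step 5: the ideal audit passes.}
In the ideal audit, each index lies in $I:=T\cup T_{J+2}$ with probability exactly $q_0=1-e^{-2p}$. Thus $I$ is independent of $S$ and the seed. Write $Z_i'$, $i\in I$, for the replacements in the last round, and put $g:=g_{J+2}$ and $d:=|I|$. We first condition on $I$.

For an independent $Z\sim P$, Lemma~\ref{lem:noise} with $u=1$ on the entries in $I$ gives $\|D(Z)\|_2^2\le d\gamma^2$. For $i\in I$, the function $D_i:=F_{S^{(i)}}-g$ does not depend on $Z_i$. The same lemma and Definition~\ref{def} give
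\[
\|D_i(Z_i)\|_2^2\le d\gamma^2,\qquad\|D(Z_i)-D_i(Z_i)\|_2\le\gamma,\qquad\|PD-PD_i\|_2\le\gamma .
\]
In particular, $\|D(Z_i)\|_2^2\le4d\gamma^2$.

Put $H_i:=D_i(Z_i)-PD_i$, so that $\E_iH_i=0$ and $\|H_i\|_2^2\le d\gamma^2$. Redrawing $Z_l$ for $l\in I\setminus\{i\}$ leaves $g$ unchanged, and it changes $F_{S^{(i)}}(Z_i)$ by at most $\gamma$ in $L_2$. Hence $\|H_i-\E_lH_i\|_2\le\gamma$. Lemma~\ref{lem:cov} gives $\|\sum_{i\in I}H_i\|_2^2\le2d^2\gamma^2$, and therefore
\begin{equation}\label{eq:sum}
\Big\|\sum_{i\in I}\big(D(Z_i)-PD\big)\Big\|_2\le4d\gamma .
\end{equation}

Let $\Sigma$ be the first bracket in the definition of $Y$. Condition further on $S$, the seed and the $Z_i'$. Each $i\in I$ then belongs to $T$ independently, with probability
\[
\frac{1-e^{-p(1+\theta f(Z_i))}}{q_0}=\big(1+\theta f(Z_i)\big)\big(\tfrac12+\mathcal{O}(p)\big).
\]
So $\Sigma$ has conditional variance at most $\sum_{i\in I}D(Z_i)^2+kP(D^2)$, and conditional mean
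\[
\frac12\sum_{i\in I}\big(D(Z_i)-PD\big)+\Big(\frac d2-k\Big)PD+\mathcal{O}(pd).
\]
By \eqref{eq:sum} and the bounds preceding it,
\[
\E[\Sigma^2\mid I]\lesssim\gamma^2\big(d^2+kd+(d-2k)^2d\big)+p^2d^2 .
\]
The variable $d$ is binomial with mean $2k+\mathcal{O}(k^2/N)=2k+\mathcal{O}(1)$. Hence $\E[d^2]\lesssim k^2$ and $\E[(d-2k)^4]\lesssim k^2$. With Cauchy--Schwarz and $p^2\le1/N$, we get $\E[\Sigma^2]\lesssim k^2\bg^2$.

The remainder $Y-\theta\Sigma$ is nonnegative and has mean $\lesssim k^2\gamma^2+k^2/N\lesssim k^2\bg^2$. Markov's inequality, applied to $\Sigma^2$ and to the remainder, gives $\PP_{\rm ideal}(Y>1)\lesssim k^2\bg^2\le\omega^2$. Now apply \eqref{eq:reduce}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:select}}\label{app:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Put $a:=\log(12N^2/\delta)$. By Lemma~\ref{lem:valid} and Markov's inequality, the audit of size $k$ with loss $\ell$ satisfies
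\[
\PP\big(Y\le1,\ R_S(A(S))-R(A(S))>a\Lambda/k\big)\le(N+1)e^{1-a}.
\]
The audit with loss $1-\ell$ controls the opposite sign. There are at most $2N$ audits, and $2N(N+1)e^{1-a}\le\delta$. If $\hg=1$, the claimed bound on the error is trivial.

(b) We may assume $t\ge2$ and $t\bg\Lambda^{5/2}<1$. Then $k^*:=2/(t\bg\Lambda^{3/2})$ lies in $[1,\sqrt N]$. Let $k$ be the power of two in $(k^*/2,k^*]$. The losses $\ell$ and $1-\ell$ have the same stability, so by Lemma~\ref{lem:complete}, $k$ fails to pass with probability $\lesssim t^{-2}$. If it passes, then $\hg\le\Lambda/k<t\bg\Lambda^{5/2}$. Integrating the tail bounds $\E[\hg]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Put $a:=\log(12KN^2/\delta)$. With probability $1-\delta$, the bound of Theorem~\ref{thm:main}(a) at level $\delta/K$ holds for all candidates. On this event, for every $j$,
\[
R(A_{j^*}(S))\le R_S(A_{j^*}(S))+a\hg_{j^*}\le R_S(A_j(S))+a\hg_j\le R(A_j(S))+2a\hg_j .
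\]
For the second claim, take expectations and use Theorem~\ref{thm:main}(b). The exceptional event contributes at most $1/N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\begin{proof}
(a) Let $P$ be uniform on $[0,1]$. If $Z_1\le1/(2t^2)$, let the model have loss $t\gamma\,\one\{z\notin S\}$; otherwise let it have loss $0$. A replacement changes the loss by at most $t\gamma$. It changes nothing unless the first entry of one of the two samples is at most $1/(2t^2)$, which has probability at most $1/t^2$. So the stability is at most $\gamma$, and the generalization error is as claimed.

\medskip
(b) Take a finite field $\mathbb{F}$ of characteristic two with $|\mathbb{F}|\ge\max\{K,4N^2\}$, and a map $\chi:\mathbb{F}\to[K]$ with fibers of equal size. Let $\cZ:=(\mathbb{F}\setminus\{0\})\times\mathbb{F}$. The model trained on $x$ with seed $j$ has loss one at $z$ exactly when two conditions hold: the $N+1$ points $x_1,\dots,x_N,z$ have distinct first coordinates, and their interpolating polynomial $\pi$ of degree at most $N$ satisfies $\chi(\pi(0))=j$. Otherwise the loss is zero. For each $(x,z)$, at most one seed has nonzero loss. This gives the stability bound.

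Choose $\pi$ uniformly among polynomials of degree at most $N$, and let $P$ be uniform on its graph in $\cZ$. Then $\pi(0)$ is uniform and independent of $S$. So, given $S$, any rule selects the seed $\chi(\pi(0))$ with probability $1/K$. With probability at least $1/2$, the sample has distinct first coordinates. That seed then has empirical risk $0$ and population risk $1-N/(|\mathbb{F}|-1)\ge1/2$. By averaging, the claim holds for some $\pi$.

\medskip
(c) Put $n:=N+m$. Let data points be sequences in $\{0,1\}^{\mathbb{N}}$ with i.i.d.\ $\mathrm{Ber}(1/2+\varepsilon)$ coordinates. A model is a coordinate, and its loss is the value of that coordinate. Every model therefore has risk $1/2+\varepsilon$. Let $A_a$ return the first coordinate whose sum over the training points is at most $a$. Choose $a$ uniformly among the integers within $5\sqrt N$ of $n/2$.

Consider the first coordinate whose sum over all $n$ points is at most $a+m$. If that sum is at most $a$, then every admissible call to $A_a$ returns this coordinate. Let $\beta$ be the mass function of $\mathrm{Bin}(n,1/2+\varepsilon)$. Given $a$, the sum equals a value $j\le a$ with probability $\beta(j)/\sum_{i\le a+m}\beta(i)$. The ratio
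\[
\frac{\beta(i-1)}{\beta(i)}=\frac{i}{n-i+1}\cdot\frac{1-2\varepsilon}{1+2\varepsilon}
\]
increases with $i$. For $|i-n/2|\le10\sqrt N$ it lies in $[e^{-5\varepsilon},e^{-3\varepsilon}]$, provided that $C$ is large and $c$ is small. Hence $\sum_{i\le a+m}\beta(i)\le\beta(a+m)/\varepsilon$. If $|j-n/2|\le4\sqrt N$ and $j\le a\le j+1/\varepsilon$, the probability above is thus at least $\varepsilon e^{-5-5\varepsilon m}$.

Now average over $a$. For each such $j$, with probability $\gtrsim e^{-5\varepsilon m}/\sqrt N$, every call returns the same loss vector, and that vector is uniform among binary vectors with sum $j$. For the constant algorithm with fair-coin losses, the sum equals $j$ with probability at most $1/\sqrt N$, and the conditional law of the vector is the same. So, on this range of $j$, the law of what the procedure sees under $A_a$ dominates $c\,e^{-5\varepsilon m}$ times its law under the constant algorithm.

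Under the constant algorithm, Chebyshev's inequality shows that with probability at least $1/4$ the following all hold: $B\le\varepsilon/2$, $|j-n/2|\le4\sqrt N$, and the empirical risk is at most $1/2+4/\sqrt N<1/2+\varepsilon/2$. Under $A_a$, each such outcome has generalization error larger than $B$. Therefore $\delta\gtrsim e^{-5\varepsilon m}$.
\end{proof}

\end{document}
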